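# Hölder continuous regularization in Banach spaces under variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a variational inequality with index function $\varphi$, the standard a priori choice and the discrepancy principle steer nonlinear Tikhonov regularization into the stability region of Hofmann and Mathé. There the misfit is $\mathcal O(\delta)$ and the error is $\mathcal O(\varphi(\delta))$. We ask whether a method that depends continuously on the data can do the same. We assume a $p$-smooth data space, a $q$-convex solution space, a convex penalty growing at least like $\|x\|^q$, and a convex error measure dominating the $q$-th power of the norm. For an arbitrary forward operator on a closed convex domain we construct a relaxation of Tikhonov regularization which is Hölder continuous with exponent $p/q$, hence Lipschitz in Hilbert spaces. Given a lower bound for the constant in the variational inequality, it keeps the rate $\mathcal O(\varphi(\delta))$, also with a continuous discrepancy principle that does not use $\varphi$. An example in sequence spaces shows that the stability estimate is sharp among all methods with this rate. Under a Taylor remainder condition the misfit is $\mathcal O(\delta+\varphi(\delta))$, so the stability region is reached if $\varphi$ is linear. For $\varphi(t)\sim t^\kappa$ with $\kappa<1$, we give a problem on which every continuous method has worst-case misfit at least $\delta^\kappa$.

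AMS classification scheme numbers: 65J20, 47J06, 49J40, 46B20

## 1. Introduction

Let $X$ and $Y$ be real Banach spaces, and let $F:\mathcal D(F)\subseteq X\to Y$ be any mapping on a closed convex domain. We want to solve $F(x)=y$ from data $y^\delta$ with $\|y^\delta-y\|\le\delta$. Tikhonov regularization minimizes

$$\mathcal T_\alpha^\delta(x):=\frac1p\|F(x)-y^\delta\|^p+\alpha\mathcal R(x)\quad\text{over}\quad \mathcal D:=\{x\in\mathcal D(F):\mathcal R(x)<\infty\}\ne\emptyset, \tag{1.1}$$

where $\mathcal R:X\to[0,\infty]$ is convex and lower semicontinuous. The following assumption is in force throughout. We write $p^*,q^*$ for conjugate exponents.

**Assumption G (geometry and growth).** *There are $1<p\le2\le q<\infty$ and $c_X,c_Y\ge1$ such that*

$$\begin{aligned}\tfrac12\|z+h\|^p+\tfrac12\|z-h\|^p&\le\|z\|^p+c_Y\|h\|^p, && z,h\in Y,\\ \tfrac12\|\xi+\eta\|^{q^*}+\tfrac12\|\xi-\eta\|^{q^*}&\le\|\xi\|^{q^*}+c_X\|\eta\|^{q^*}, &&\xi,\eta\in X^*.\end{aligned}\tag{1.2}$$

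*Moreover, $\mathcal R(x)\ge\varepsilon_0\|x-x^0\|^q-C_0$ on $\mathcal D$ for some $\varepsilon_0>0$, $x^0\in X$ and $C_0\ge0$.*

The inequalities (1.2) say that $Y$ is $p$-uniformly smooth and that $X$ is $q$-uniformly convex, hence reflexive (see [3]). In Hilbert spaces they hold with $p=q=2$ and $c_X=c_Y=1$. For $Y=L^r$ and $X=L^s$ with $1<r,s<\infty$ one can take $p=\min\{r,2\}$ and $q=\max\{s,2\}$.

Solution smoothness and nonlinearity are described by a variational inequality, a concept that goes back to [10]. An index function is a continuous, strictly increasing function on $[0,\infty)$ which vanishes at zero.

**Assumption VI (variational inequality).** *The element $x^\dagger\in\mathcal D$ solves $F(x^\dagger)=y$. The error measure $E(\cdot,x^\dagger):X\to[0,\infty]$ is convex and lower semicontinuous, and $E(x,x^\dagger)\ge\|x-x^\dagger\|^q$ on $\mathcal D$. For some $\beta>0$ and a concave index function $\varphi$,*

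$$\beta E(x,x^\dagger)\le\mathcal R(x)-\mathcal R(x^\dagger)+\varphi(\|F(x)-y\|),\qquad x\in\mathcal D. \tag{1.3}$$

**Remark 1.** The main examples for $E$ are $\|x-x^\dagger\|^q$ and multiples of a $q$-coercive Bregman distance. For these it suffices to have (1.3) on a sublevel set $\{\mathcal R\le\mathcal R(x^\dagger)+c\}$ with $c>0$. Outside this set, Assumption G gives $E(x,x^\dagger)\le C(1+\mathcal R(x))\le C'(\mathcal R(x)-\mathcal R(x^\dagger))$, so (1.3) extends to $\mathcal D$ with a smaller $\beta$.

Hofmann and Mathé [11] base their analysis of parameter choice on the *stability region*

$$\mathcal F_{K,C}(\delta):=\{x\in\mathcal D:\ \mathcal R(x)-\mathcal R(x^\dagger)\le K\varphi(C\delta),\ \|F(x)-y\|\le C\delta\}.$$

By (1.3), its elements have error $\mathcal O(\varphi(\delta))$. They show that Tikhonov minimizers belong to such a region for the sequential discrepancy principle and for the a priori choice

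$$\alpha=\Phi_p(\delta):=\delta^p/\varphi(\delta).$$

Membership in this region does not prevent the minimizer from jumping under arbitrarily small changes of $y^\delta$. Yet continuous dependence on the data is the property which regularization is meant to restore. We therefore ask:

*Can the stability region, or at least the rate which it guarantees, be reached continuously? If so, with which modulus of continuity?*

For general nonlinear $F$, Tikhonov minimizers are known to be stable only in the sense of subsequences [8, 10]. Estimates of the type $\|x_\alpha^\delta-x_\alpha\|\le C\delta/\sqrt\alpha$ have been proved under structural conditions on $F'$ or small source elements [17, 18], and Lipschitz stability for weakly nonlinear problems in [5]. For linear operators see, e.g., [13]. Variational inequalities hold far more generally [9], for instance in inverse medium scattering [12]. A second source of jumps is the parameter choice, since the discrepancy need not be continuous in $\alpha$ (cf. [7, 11]).

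For one known class of solutions and one noise level, a stable reconstruction can be obtained by extending $F^{-1}$ from a $\delta$-net, whenever a Lipschitz or Hölder extension theorem applies [2, 15, 16]. A related use of extension theorems is made in [6]. That approach needs the class, and hence $\varphi$, in advance, and it controls only the norm error.

We construct a family of mappings $\hat x_\alpha:Y\to X$ which depends on an auxiliary constant $\varepsilon\in(0,\varepsilon_0]$, but not on $\delta$, $\varphi$ or $E$. Our results are the following.

(i) Under Assumption G alone, $\varepsilon\|\hat x_\alpha(z)-\hat x_\alpha(z')\|^q\le C\|z-z'\|^p/\alpha$ for all $z,z'\in Y$ (Theorem 1).

(ii) If Assumption VI holds with $\beta\ge2\varepsilon$, then the error is $\mathcal O(\varphi(\delta))$ for the a priori choice and for a continuous discrepancy principle. The Hölder estimate survives the data-dependent choice of $\alpha$ (Theorems 2 and 3).

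(iii) Suppose in addition that, for some bounded linear $A:X\to Y$ and some $\gamma>0$,

$$\|F(x)-y-A(x-x^\dagger)\|\le\gamma E(x,x^\dagger),\qquad x\in\mathcal D. \tag{1.4}$$

Then the misfit is $\mathcal O(\delta+\varphi(\delta))$. Condition (1.4) holds, for example, if $q=2$ and $F'$ is Lipschitz. We do not need $\gamma$ to be small.

(iv) In the worst case over the solutions satisfying a given variational inequality, the misfit bound is sharp for continuous methods when $\varphi(t)\sim t^\kappa$, $\kappa<1$. The Hölder estimate is sharp already for a linear operator from $\ell^q$ to $\ell^p$ (Theorems 4 and 5).

The construction uses two known ideas. Azagra, Le Gruyer and Mudarra [1] obtain Kirszbraun extensions in Hilbert space as partial gradients of a convex envelope. The insertion of a smooth function between a semiconvex and a semiconcave one is Ilmanen's lemma, extended to normed spaces by Kryštof [14]. Parts (i) and (ii) of Lemma 1 below are an argument of that kind. We apply these ideas to the value function of (1.1). The error bounds and the parameter choice then rest on a concavity property of the envelope with respect to $1/\alpha$.

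Section 2 introduces the method and proves its stability. Section 3 carries the variational inequality over to it, and Section 4 treats parameter choice. The lower bounds are in Section 5, followed by a discussion. An appendix makes the method explicit for linear problems and in Hilbert spaces.

## 2. Methodology and a fundamental stability bound

We write $\lambda=1/\alpha$ and consider the value function of (1.1) with an added linear term,

$$W_\lambda(\xi,z):=\inf_{x\in\mathcal D}\Big\{\frac\lambda p\|F(x)-z\|^p+\mathcal R(x)+\langle\xi,x\rangle\Big\},\qquad \xi\in X^*,\ z\in Y.$$

Every Tikhonov minimizer for the data $z$ is a supergradient of the concave function $W_\lambda(\cdot,z)$ at $\xi=0$. We shall replace $W_\lambda$ by a smooth minorant and then differentiate.

Fix $0<\varepsilon\le\varepsilon_0$ and let $k(\xi):=\sup_{x\in X}\{\langle\xi,x\rangle-\varepsilon\|x\|^q\}$. This is a positive multiple of $\|\xi\|^{q^*}$, and

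$$\sup_{\xi\in X^*}\{\langle\xi,x\rangle-c\,k(\xi)\}=c^{1-q}\varepsilon\|x\|^q,\qquad c>0. \tag{2.1}$$

For $g:X^*\times Y\to\mathbb R$ put

$$\Delta_{\eta,h}\,g(\xi,z):=\tfrac12g(\xi+\eta,z+h)+\tfrac12g(\xi-\eta,z-h)-g(\xi,z).$$

Let $\mathcal C_\lambda$ be the class of all $g$ which satisfy, at every point and for all $\eta,h$,

$$\Delta_{\eta,h}\,g\ge-c_Xk(\eta)-c_Y\frac\lambda p\|h\|^p. \tag{2.2}$$

This class is convex, and it is invariant under translations and under the addition of affine functions. By (1.2) it contains $-k(\xi)$ and $-k(\xi)-\frac\lambda p\|z\|^p$. We define the envelope

$$V_\lambda:=\sup\{g\in\mathcal C_\lambda:\ g\le W_\lambda\},\qquad v_\lambda(z):=V_\lambda(0,z).$$

The growth of $\mathcal R$ shows that $\langle\xi,x^0\rangle-k(\xi)-C_0$ is one of the competing functions. Hence

$$\langle\xi,x^0\rangle-k(\xi)-C_0\le V_\lambda(\xi,z)\le W_\lambda(\xi,z)<\infty. \tag{2.3}$$

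**Lemma 1.** *The envelope has the following properties.*

(i) *$V_\lambda\in\mathcal C_\lambda$.*

(ii) *$\Delta_{\eta,h}V_\lambda\le c_Y\frac\lambda p\|h\|^p$ for all $\eta,h$.*

(iii) *For fixed $z$, the function $(\lambda,\xi)\mapsto V_\lambda(\xi,z)$ is concave and continuous on $(0,\infty)\times X^*$, and it is nondecreasing in $\lambda$.*

(iv) *$V_\lambda(\cdot,z)$ has a unique supergradient $\hat x\in X$ at $\xi=0$, and*

$$0\le v_\lambda(z)+\langle\xi,\hat x\rangle-V_\lambda(\xi,z)\le2c_Xk(\xi),\qquad\xi\in X^*. \tag{2.4}$$

*Proof:* (i) In (2.2), bound the two outer values of a competing function $g$ by those of $V_\lambda$. Then take the supremum of the middle value over $g$.

(ii) By (1.2), each function under the infimum defining $W_\lambda$ obeys the asserted bound, and therefore so does $W_\lambda$. For fixed $\eta,h$ the function

$$(\xi,z)\mapsto\tfrac12V_\lambda(\xi+\eta,z+h)+\tfrac12V_\lambda(\xi-\eta,z-h)-c_Y\tfrac\lambda p\|h\|^p$$

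is thus a minorant of $W_\lambda$. It belongs to $\mathcal C_\lambda$ by (i), so it is at most $V_\lambda$.

(iii) Let $0<t<1$, $\lambda=t\lambda_1+(1-t)\lambda_2$ and $t\eta_1+(1-t)\eta_2=0$. The right-hand side of (2.2) is affine in $\lambda$. Hence

$$(\xi,z)\mapsto tV_{\lambda_1}(\xi+\eta_1,z)+(1-t)V_{\lambda_2}(\xi+\eta_2,z)$$

belongs to $\mathcal C_\lambda$. It is a minorant of $W_\lambda$, because $W$ is an infimum of functions affine in $(\lambda,\xi)$. So it is at most $V_\lambda$, which proves concavity. Continuity follows from the local boundedness in (2.3). Monotonicity holds because both $\mathcal C_\lambda$ and $W_\lambda$ increase with $\lambda$.

(iv) By (iii) a supergradient $\hat x\in X^{**}=X$ exists, which is the left inequality in (2.4). By (i),

$$V_\lambda(\xi,z)\ge2v_\lambda(z)-V_\lambda(-\xi,z)-2c_Xk(\xi)\ge v_\lambda(z)+\langle\xi,\hat x\rangle-2c_Xk(\xi).$$

Since $k(\xi)=o(\|\xi\|)$, the element $\hat x$ is the Fréchet derivative and hence unique. □

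**Definition (relaxed solution and relaxed discrepancy).** *For $\alpha=1/\lambda>0$ and $z\in Y$, the relaxed solution $\hat x_\alpha(z)$ is the element from Lemma 1(iv). The relaxed discrepancy $d_\alpha(z)\ge0$ is given by*

$$\frac{d_\alpha(z)^p}{p}:=\frac{v_\lambda(z)-v_{\lambda/2}(z)}{\lambda/2}. \tag{2.5}$$

With $W$ in place of $V$, formula (2.5) would give a number between the discrepancies of the Tikhonov minimizers for $\alpha$ and $2\alpha$. By concavity, $d_\alpha(z)$ is nondecreasing in $\alpha$.

The following bound requires no condition on $F$ and no variational inequality.

**Theorem 1.** *Under Assumption G, for all $\alpha>0$ and $z,z'\in Y$,*

$$\varepsilon\|\hat x_\alpha(z)-\hat x_\alpha(z')\|^q\le C_G\frac{\|z-z'\|^p}{\alpha},\qquad C_G:=\frac{2^{2-p}}{p}(2c_X)^{q-1}c_Y.$$

*In Hilbert spaces, with $p=q=2$ and $c_X=c_Y=1$, the mapping $\hat x_\alpha$ is Lipschitz with constant $1/\sqrt{\varepsilon\alpha}$.*

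*Proof:* Let $m=(z+z')/2$ and $h=(z'-z)/2$. We use the left inequality in (2.4) at $(\eta,z')$ and at $(-\eta,z)$, and then Lemma 1(i) and (ii):

$$\begin{aligned}\langle\eta,\hat x_\alpha(z')-\hat x_\alpha(z)\rangle&\ge V_\lambda(\eta,z')-v_\lambda(z')+V_\lambda(-\eta,z)-v_\lambda(z)\\&=2\Delta_{\eta,h}V_\lambda(0,m)-2\Delta_{0,h}V_\lambda(0,m)\\&\ge-2c_Xk(\eta)-4c_Y\frac\lambda p\|h\|^p.\end{aligned}$$

This holds for every $\eta\in X^*$, so (2.1) with $c=2c_X$ gives the assertion. □

## 3. Preliminary estimates for the relaxed solutions

We begin with two properties of the relaxed discrepancy which again hold for arbitrary $F$.

**Lemma 2.** *Let $L:=2+3c_Y/(2^{p-1}-1)$. For all $\alpha>0$ and $z,z'\in Y$,*

$$|d_\alpha(z)-d_\alpha(z')|\le L\|z-z'\|, \tag{3.1}$$

$$\varepsilon\|\hat x_{2\alpha}(z)-\hat x_\alpha(z)\|^q\le(2c_X)^{q-1}\frac{d_\alpha(z)^p}{2p\alpha}. \tag{3.2}$$

*Proof:* By Lemma 1(i) and (ii), the nonnegative function $f:=d_\alpha^p$ satisfies

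$$\tfrac12f(u+h)+\tfrac12f(u-h)-f(u)\le3c_Y\|h\|^p,\qquad u,h\in Y.$$

Let $h=z'-z\ne0$ and $b_i:=2^{-i}(f(z+2^ih)-f(z))$. Applying the inequality at $u=z+2^ih$ with increment $2^ih$ gives $b_{i+1}-b_i\le3c_Y2^{i(p-1)}\|h\|^p$. Since $b_n\ge-2^{-n}f(z)$, summation yields

$$f(z)-f(z')\le2^{-n}f(z)+\frac{3c_Y}{2^{p-1}-1}\,2^{n(p-1)}\|h\|^p,\qquad n=0,1,\dots$$

By symmetry we may assume $d:=d_\alpha(z)\ge d':=d_\alpha(z')$. If $d\le\|h\|$, then (3.1) is clear. Otherwise choose $n$ with $2^n\le d/\|h\|<2^{n+1}$. Then

$$d^{p-1}(d-d')\le f(z)-f(z')\le Ld^{p-1}\|h\|,$$

which proves (3.1).

Next, (2.4) and $V_{\lambda/2}\le V_\lambda$ give

$$v_{\lambda/2}(z)+\langle\xi,\hat x_{2\alpha}(z)\rangle-2c_Xk(\xi)\le v_\lambda(z)+\langle\xi,\hat x_\alpha(z)\rangle,\qquad \xi\in X^*.$$

Now (3.2) follows from (2.1) and (2.5). □

Inserting $\hat x_\alpha(z)$ into (1.3) would not give the right rate, since its misfit need not be of order $\delta$. Instead we use variational inequalities to produce members of $\mathcal C_\lambda$ below $W_\lambda$.

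Let $x^\dagger\in\mathcal D$ and $y=F(x^\dagger)$. We call a pair $(G,\psi)$ *admissible* if $G:X\to(-\infty,\infty]$ is convex and lower semicontinuous, $\psi$ is a concave index function, and

$$G(x)+\varepsilon\|x-x^\dagger\|^q\le\mathcal R(x)-\mathcal R(x^\dagger)+\psi(\|F(x)-y\|),\qquad x\in\mathcal D. \tag{3.3}$$

We also record that $V_\lambda\le W_\lambda$ implies

$$v_\lambda(z)\le\mathcal R(x^\dagger)+\lambda\delta^p/p\qquad\text{if }\|z-y\|\le\delta. \tag{3.4}$$

**Lemma 3.** *Let $(G,\psi)$ be admissible, and let $c+\langle\zeta,\cdot-x^\dagger\rangle$ with $\zeta\in X^*$ be a minorant of $G$. Let $r>0$ and $\mu:=p2^{p-1}\psi(r)/r^p$. Then*

$$V_\mu(-\zeta,z)\ge\mathcal R(x^\dagger)+c-\langle\zeta,x^\dagger\rangle-3\psi(r)\qquad\text{if }\|z-y\|\le r.$$

*Proof:* Let $x\in\mathcal D$, $z'\in Y$ and $t=\|F(x)-y\|$. By concavity of $\psi$ and convexity of the $p$-th power,

$$\psi(t)\le\psi(r)\big(1+(t/r)^p\big)\le\psi(r)+\frac\mu p\|F(x)-z'\|^p+\frac\mu p\|z'-y\|^p.$$

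We insert this into (3.3), add $\langle\xi,x\rangle$, and minimize over $x$. This gives

$$W_\mu(\xi,z')\ge\mathcal R(x^\dagger)+c-\psi(r)+\langle\xi,x^\dagger\rangle-k(\xi+\zeta)-\frac\mu p\|z'-y\|^p.$$

As a function of $(\xi,z')$ the right-hand side belongs to $\mathcal C_\mu$, so it is also a minorant of $V_\mu$. Evaluate it at $(-\zeta,z)$ and use $\mu r^p/p\le2\psi(r)$. □

This leads to the basic error bound.

**Proposition 1.** *If $(G,\psi)$ is admissible and $\|z-y\|\le\delta$, then for every $\alpha>0$,*

$$G(\hat x_\alpha(z))\le\frac{\delta^p}{p\alpha}+5\,\psi\big(\max\{\delta,d_\alpha(z)\}\big).$$

*Proof:* The concave function in Lemma 1(iii) has a supergradient $(s,\hat x)\in\mathbb R\times X$ at $(\lambda,0)$. By Lemma 1(iv), $\hat x=\hat x_\alpha(z)$. Monotonicity in $\lambda$ gives $s\ge0$, and $v_{\lambda/2}(z)\le v_\lambda(z)-s\lambda/2$ gives $s\le d_\alpha(z)^p/p$.

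Let $r=\max\{\delta,d_\alpha(z)\}$, and take $\mu,c,\zeta$ as in Lemma 3. Then $(\mu-\lambda)s\le\mu r^p/p\le2\psi(r)$. Together with (3.4) this yields

$$V_\mu(-\zeta,z)\le v_\lambda(z)-\langle\zeta,\hat x\rangle+(\mu-\lambda)s\le\mathcal R(x^\dagger)+\frac{\delta^p}{p\alpha}-\langle\zeta,\hat x\rangle+2\psi(r).$$

Comparison with Lemma 3 shows that

$$c+\langle\zeta,\hat x-x^\dagger\rangle\le\frac{\delta^p}{p\alpha}+5\psi(r).$$

Finally, $G$ is proper by (3.3), so it is the supremum of its continuous affine minorants. □

We draw two consequences. The first bounds the relaxed discrepancy for small parameters.

**Corollary 1.** *Let Assumption VI hold with $\beta\ge\varepsilon$, and let $\|z-y\|\le\delta$. If $0<a\le1/8$ and $\alpha\le a\Phi_p(\delta)$, then $d_\alpha(z)^p\le(1+20a)\delta^p$.*

*Proof:* The pair $(0,\varphi)$ is admissible. Lemma 3 with $r=\delta$, $c=0$ and $\zeta=0$ gives $v_\mu(z)\ge\mathcal R(x^\dagger)-3\varphi(\delta)$. Here $\varphi(\delta)\le a\lambda\delta^p$ and $\mu\le4a\lambda\le\lambda/2$. By concavity and (3.4),

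$$d_\alpha(z)^p\le p\,\frac{v_\lambda(z)-v_\mu(z)}{\lambda-\mu}\le\frac{1+6a}{1-4a}\,\delta^p\le(1+20a)\delta^p.\qquad\square$$

The second takes over the role which the stability region has in [11].

**Corollary 2.** *Let Assumption VI hold with $\beta\ge2\varepsilon$, and let $\|z-y\|\le\delta$. Let $b>0$, $\tau\ge1$ and $\Lambda:=1/b+5\tau$. Suppose that $\hat x$ is a finite convex combination of elements $\hat x_\alpha(z)$, each with $\alpha\ge b\Phi_p(\delta)$ and $d_\alpha(z)\le\tau\delta$. Then $\hat x\in\mathcal D$, and*

$$\beta E(\hat x,x^\dagger)\le2\Lambda\varphi(\delta),\qquad\mathcal R(\hat x)-\mathcal R(x^\dagger)\le2\Lambda\varphi(\delta). \tag{3.5}$$

*If (1.4) holds, then also*

$$\|F(\hat x)-y\|\le\Lambda\Big(\delta+\frac{4\gamma}{\beta}\varphi(\delta)\Big). \tag{3.6}$$

*Proof:* For every admissible pair with $\psi\ge\varphi$, Proposition 1, the convexity of $G$ and $\psi(\tau\delta)\le\tau\psi(\delta)$ give

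$$G(\hat x)\le\Lambda\psi(\delta).$$

On $\mathcal D$ we have $\varepsilon\|x-x^\dagger\|^q\le\frac\beta2E(x,x^\dagger)$. By (1.3), the pair $(G,\varphi)$ is therefore admissible in each of the following two cases:

- $G=\frac\beta2E(\cdot,x^\dagger)$ on $\mathcal D(F)$ and $G=\infty$ elsewhere;
- $G=\frac12(\mathcal R-\mathcal R(x^\dagger))$.

This proves $\hat x\in\mathcal D$ and (3.5).

Under (1.4) we have $\|A(x-x^\dagger)\|\le\|F(x)-y\|+\gamma E(x,x^\dagger)$ on $\mathcal D$. Hence

$$G(x)=\frac{\beta}{2\gamma}\|A(x-x^\dagger)\|,\qquad\psi(t)=\varphi(t)+\frac{\beta}{2\gamma}t$$

form an admissible pair, and $\|A(\hat x-x^\dagger)\|\le\Lambda(\delta+2\gamma\varphi(\delta)/\beta)$. Using (1.4) at $\hat x$ together with (3.5) gives (3.6). □

## 4. Parameter choice

For each noise level we now define a mapping $S_\delta$ from data to approximate solutions. Besides (3.5) and (3.6), we shall prove the stability estimate

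$$\varepsilon\|S_\delta(z)-S_\delta(z')\|^q\le C\,\varphi(\delta)\Big(\frac{\|z-z'\|}{\delta}\Big)^p\qquad\text{if }\|z-y\|\le\delta,\ \|z'-y\|\le\delta. \tag{4.1}$$

For $p=q=2$ it says that the Lipschitz constant is of the order of the bound for the norm error divided by $\delta$, as in the linear theory.

### 4.1. A priori parameter choice

**Theorem 2.** *Let Assumptions G and VI hold with $\beta\ge2\varepsilon$, and let $S_\delta:=\hat x_\alpha$ with $\alpha=\Phi_p(\delta)$.*

(i) *If $\|y^\delta-y\|\le\delta$, then $\hat x=S_\delta(y^\delta)$ belongs to $\mathcal D$ and satisfies (3.5) with $\Lambda=1+20\cdot8^{1/(p-1)}$. Under (1.4) it also satisfies (3.6).*

(ii) *The inequality in (4.1) holds with $C=C_G$ for all $z,z'\in Y$.*

*Proof:* Let $r=8^{1/(p-1)}\delta$. Concavity of $\varphi$ gives $\Phi_p(r)\ge(r/\delta)^{p-1}\Phi_p(\delta)=8\alpha$. Corollary 1 with noise level $r$ and $a=1/8$ shows that $d_\alpha(y^\delta)\le4r$. So Corollary 2 applies with $b=1$ and $\tau=4\cdot8^{1/(p-1)}$, which proves (i). Item (ii) is Theorem 1. □

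### 4.2. A continuous discrepancy principle

Stopping at the first grid point which passes a test would bring back the jumps. We therefore stop gradually. Fix $1<\tau_1<\tau_2$ and $\alpha_0>0$, and let $\alpha_j:=2^{-j}\alpha_0$. Let $\chi$ be zero on $[0,\tau_1]$, one on $[\tau_2,\infty)$, and affine in between. We set $\chi_j(z):=\chi(d_{\alpha_j}(z)/\delta)$ and

$$S_\delta(z):=\hat x_{\alpha_0}(z)+\sum_{j\ge0}\chi_j(z)\big(\hat x_{\alpha_{j+1}}(z)-\hat x_{\alpha_j}(z)\big). \tag{4.2}$$

This rule uses neither $\varphi$ nor $E$.

**Theorem 3.** *Under Assumption G, the mapping (4.2) is well defined and continuous on $\{z\in Y:\operatorname{dist}(z,F(\mathcal D))<\tau_1\delta\}$. Suppose further that Assumption VI holds with $\beta\ge2\varepsilon$, and that $\delta$ is so small that $\Phi_p(\delta)\le\alpha_0$. Put $a:=\min\{1/8,(\tau_1^p-1)/20\}$.*

(i) *If $\|y^\delta-y\|\le\delta$, then $\hat x=S_\delta(y^\delta)$ belongs to $\mathcal D$ and satisfies (3.5) with $\Lambda=2/a+5\tau_2$. Under (1.4) it also satisfies (3.6).*

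(ii) *Estimate (4.1) holds with a constant $C$ depending only on $p,q,c_X,c_Y,\tau_1,\tau_2$.*

*Proof:* Let $\|F(x)-z\|<\tau_1\delta$ for some $x\in\mathcal D$. By concavity, the slope (2.5) is at most the slope over $[\mu,\lambda]$ for any $0<\mu\le\lambda/2$. We use $v_\mu\ge-C_0$ from (2.3) and let $\mu\to0$ to obtain

$$d_\alpha(z)^p\le\|F(x)-z\|^p+p\alpha(\mathcal R(x)+C_0).$$

Thus $d_{\alpha_J}(z)<\tau_1\delta$ for some $J$. By (3.1) and monotonicity in $\alpha$, all $\chi_j$ with $j\ge J$ vanish on a common neighbourhood of $z$. The sum (4.2) is therefore locally finite, and it is continuous by Theorem 1 and (3.1).

(i) Let $\|z-y\|\le\delta$, and abbreviate $x_j=\hat x_{\alpha_j}(z)$, $d_j=d_{\alpha_j}(z)$ and $\chi_j=\chi_j(z)$. The sequence $\chi_j$ is nonincreasing. Hence $S_\delta(z)=\sum_jw_jx_j$ is a finite convex combination, with weights $w_0=1-\chi_0$ and $w_j=\chi_{j-1}-\chi_j$ for $j\ge1$. By Corollary 1,

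$$\chi_j>0\quad\Longrightarrow\quad\alpha_j>a\Phi_p(\delta). \tag{4.3}$$

If $w_j>0$, then $\chi_j<1$, and either $j=0$ or $\chi_{j-1}>0$. Consequently,

$$w_j>0\quad\Longrightarrow\quad d_j<\tau_2\delta\ \text{ and }\ \alpha_j\ge\tfrac a2\Phi_p(\delta). \tag{4.4}$$

Corollary 2 with $b=a/2$ and $\tau=\tau_2$ proves (i).

(ii) Let also $\|z'-y\|\le\delta$, and mark the quantities belonging to $z'$ by primes. Put $\vartheta=\|z-z'\|/\delta\le2$ and $B=(\varphi(\delta)/\varepsilon)^{1/q}$. We have

$$S_\delta(z)-S_\delta(z')=\sum_jw_j(x_j-x_j')+\sum_j(\chi_j-\chi_j')(x_{j+1}'-x_j').$$

By (4.4) and Theorem 1, the first sum has norm at most $(2C_G/a)^{1/q}B\vartheta^{p/q}$.

In the second sum, (3.1) gives $|\chi_j-\chi_j'|\le L\vartheta/(\tau_2-\tau_1)$. Suppose that $\chi_j\ne\chi_j'$. One of these two numbers is positive, so $\alpha_j>a\Phi_p(\delta)$ by (4.3). One of them is smaller than one, so (3.1) gives $d_{j+1}'\le d_j'\le(\tau_2+2L)\delta$. It follows from (3.2) that

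$$\|x_{j+1}'-x_j'\|\le C_1B\Big(\frac{\Phi_p(\delta)}{\alpha_j}\Big)^{1/q},\qquad C_1^q:=\frac{(2c_X)^{q-1}(\tau_2+2L)^p}{p}.$$

Summing the geometric series over those $j$ with $\alpha_j>a\Phi_p(\delta)$, we bound the norm of the second sum by

$$\frac{L\,C_1\,a^{-1/q}}{(\tau_2-\tau_1)(1-2^{-1/q})}\,B\vartheta.$$

Since $\vartheta\le2\vartheta^{p/q}$, this proves (4.1). □

**Corollary 3.** *In the situation of Theorem 2 or Theorem 3(i), let (1.4) hold and let $\varphi(t)=ct$. Then $S_\delta(y^\delta)\in\mathcal F_{K,C}(\delta)$ with $K=2\Lambda$ and $C=\Lambda(1+4\gamma c/\beta)$.*

*Proof:* This follows from (3.5) and (3.6), since $C\ge1$. □

## 5. Lower bounds

### 5.1. The misfit of continuous methods

Corollary 3 does not extend to powers $\varphi(t)\sim t^\kappa$ with $\kappa<1$, whichever continuous method is used. Let $X=\mathbb R$, let $Y=\mathbb R^2$ be Euclidean, and let $p=q=2$. For $0<\kappa<1$ consider the cusp

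$$F(x)=\big(x^2,\ \operatorname{sgn}(x)|x|^{2/\kappa}\big),\quad\mathcal D(F)=[-1,1],\quad\mathcal R(x)=x^2,\quad E(x,x^\dagger)=|x-x^\dagger|^2. \tag{5.1}$$

**Theorem 4.** *For the problem (5.1), every $x^\dagger\in[-1,1]$ satisfies Assumption VI with $\beta=1/4$ and $\varphi(t)=2t^\kappa$, and satisfies (1.4) with a common $\gamma$. Let $0<\delta\le1$, and let $S$ be any continuous mapping from $\{z:\operatorname{dist}(z,F(\mathcal D))\le\delta\}$ to $\mathcal D$. Then there are $x^\dagger\in[-1,1]$ and $y^\delta$ with $\|y^\delta-F(x^\dagger)\|\le\delta$ such that*

$$\|F(S(y^\delta))-F(x^\dagger)\|\ge\delta^\kappa.$$

*Proof:* Let $t=\|F(x)-F(x^\dagger)\|$. The second component of $F$ gives $t\ge2^{1-2/\kappa}|x-x^\dagger|^{2/\kappa}$, and hence $\frac14|x-x^\dagger|^2\le t^\kappa$. The first component gives $\mathcal R(x^\dagger)-\mathcal R(x)\le\min\{1,t\}\le t^\kappa$. Adding these two inequalities proves (1.3). Condition (1.4) holds because $F$ is twice continuously differentiable.

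Let $s=\delta^{\kappa/2}$, so that $F(\pm s)=(\delta^\kappa,\pm\delta)$. Let $\Gamma$ be the union of $F([-1,-s])$, $F([s,1])$ and the segment from $F(-s)$ to $F(s)$. This set is connected, and each of its points lies within distance $\delta$ of some $F(x^\dagger)$ with $|x^\dagger|\ge s$.

If $S$ vanishes at a point of $\Gamma$, then the misfit for the corresponding $x^\dagger$ is at least $|x^\dagger|^2\ge\delta^\kappa$. Otherwise $S$ has constant sign on $\Gamma$. In that case take $x^\dagger=\pm1$ of the opposite sign and $y^\delta=F(x^\dagger)$. The second component shows that the misfit is at least $1\ge\delta^\kappa$. □

Thus, for fixed $K,C$ and small $\delta$, no continuous method reaches $\mathcal F_{K,C}(\delta)$ for all solutions and data of this problem. The term $\varphi(\delta)$ in (3.6) is needed.

### 5.2. The Hölder exponent

Let $1<p\le2\le q<\infty$, $X=\mathcal D(F)=\ell^q$ and $Y=\ell^p$. Consider

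$$F(x)=Ax:=(x_i/i)_{i\ge1},\qquad\mathcal R(x)=\|x\|^q,\qquad E(x,x^\dagger)=\|x-x^\dagger\|^q.$$

The operator $A$ is bounded by Hölder's inequality, and Assumption G holds. Let $\mathcal K$ be the set of all $x^\dagger$ which satisfy Assumption VI with $\beta=2^{1-q}$ and $\varphi(t)=2qt$. The proof below uses averaging over signs, a standard device in nonlinear Banach space theory (cf. [4]).

**Theorem 5.** *For every $M\ge1$ there are $c>0$ and a sequence $\delta_n\to0$ with the following property. If $S:A(\mathcal K)\to X$ satisfies $\|S(Ax^\dagger)-x^\dagger\|^q\le M\delta_n$ for all $x^\dagger\in\mathcal K$, then there are $z,z'\in A(\mathcal K)$ with*

$$0<\frac{\|z-z'\|}{\delta_n}\le\frac{2^{q+1}M}{n^{1/p}}\qquad\text{and}\qquad\|S(z)-S(z')\|^q\ge c\,\delta_n\Big(\frac{\|z-z'\|}{\delta_n}\Big)^p.$$

*Proof:* Let $I=\{n+1,\dots,2n\}$, and define $s>0$ by $s^{q-1}n^{1+1/p^*}=1$. For $\sigma\in\{-1,1\}^I$ put $x^\sigma=s\sum_{i\in I}\sigma_ie_i$, where $e_i$ are the unit vectors. Clarkson's inequality and convexity give

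$$|u|^q\ge|u_0|^q+q|u_0|^{q-2}u_0(u-u_0)+2^{1-q}|u-u_0|^q,\qquad u,u_0\in\mathbb R.$$

By Hölder's inequality,

$$\Big|qs^{q-1}\sum_{i\in I}\sigma_i(x_i-x_i^\sigma)\Big|\le qs^{q-1}\,2n\,n^{1/p^*}\|A(x-x^\sigma)\|=2q\|A(x-x^\sigma)\|.$$

Summing the scalar inequality over all coordinates therefore shows that $x^\sigma\in\mathcal K$.

Let $N:=ns^q=sn^{-1/p^*}$ and $\delta_n:=N/(2^qM)$, which tends to zero. The hypothesis on $S$ gives $\|S(Ax^\sigma)-x^\sigma\|\le\frac12sn^{1/q}$. Hence

$$\sum_{i\in I}\sigma_iS(Ax^\sigma)_i\ge ns-\tfrac12n^{1/q^*}sn^{1/q}=\tfrac12ns.$$

So there is $i\in I$ for which the mean of $\sigma_iS(Ax^\sigma)_i$ over all $\sigma$ is at least $s/2$. Let $\sigma'$ denote $\sigma$ with the $i$-th sign reversed. Then the mean of $\sigma_i\big(S(Ax^\sigma)_i-S(Ax^{\sigma'})_i\big)$ is at least $s$.

Consequently, for some $\sigma$ the points $z=Ax^\sigma$ and $z'=Ax^{\sigma'}$ satisfy $\|S(z)-S(z')\|\ge s$. Moreover, $\|z-z'\|=2s/i\le2Nn^{-1/p}$, which is the first assertion. Finally,

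$$s^q=\frac Nn\ge N\Big(\frac{\|z-z'\|}{2N}\Big)^p,$$

which is the second assertion with $c=2^{-p}(2^qM)^{1-p}$. □

Since $\|z-z'\|/\delta_n\to0$, no method with uniform error $\mathcal O(\varphi(\delta))$ on $\mathcal K$ can satisfy (4.1) on this class with a larger exponent than $p$. Nor can the factor $\varphi(\delta)$ be replaced by $o(\varphi(\delta))$. The stability obtained above for arbitrary operators is thus the best that can be guaranteed even for linear ones.

## 6. Concluding discussion

The two conditions which define the stability region behave differently. The bound on the excess penalty can be met continuously, and so can the error bound that the region was designed to give. The misfit condition can be met continuously for linear $\varphi$ under (1.4). For $\varphi(t)\sim t^\kappa$ with $\kappa<1$, it must in general be weakened from $\delta$ to $\varphi(\delta)$.

Theorem 1 also gives the error decomposition

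$$\|\hat x_\alpha(y^\delta)-x^\dagger\|\le\|\hat x_\alpha(y)-x^\dagger\|+\Big(\frac{C_G\,\delta^p}{\varepsilon\alpha}\Big)^{1/q}$$

for every $F$ and every $\alpha>0$, with a known noise term. This is the input required by the Lepskiĭ principle. For Tikhonov minimizers, [11, Lemma 3] gives a bound of the form $C\delta^p/\alpha$ on the total error, under a variational inequality and for $\alpha\le\Phi_p(\delta)$.

Like the Lepskiĭ principle in [11], our rates need a lower bound for $\beta$. The constants in (3.5) and (3.6) do not depend on $\varepsilon$, however. If no such bound is known, one may let $\varepsilon=\varepsilon(\delta)$ tend to zero arbitrarily slowly. For each fixed $x^\dagger$ the error bounds then hold for small $\delta$, and only (4.1) loses the factor $1/\varepsilon(\delta)$.

Two restrictions remain. We use uniform convexity of $X$ and a $q$-coercive error measure, so $\ell^1$ and total variation regularization in their natural spaces are not covered. We also make no claim about computational cost. In Hilbert spaces the relaxed problem is convex, as shown below, but it is posed over measures.

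## Appendix A. Examples of the relaxed solution

### Appendix A.1. Linear problems

Let $F=A$ be bounded and linear on $\mathcal D(F)=X$. Suppose that

$$\mathcal R(x)\ge\mathcal R(\bar x)+\langle\bar\xi,x-\bar x\rangle+\varepsilon\|x-\bar x\|^q\qquad\text{for all }x,\bar x\in X,\ \bar\xi\in\partial\mathcal R(\bar x).$$

Then $\hat x_\alpha(z)$ is the Tikhonov minimizer $\bar x$ for the data $z$.

Indeed, optimality of $\bar x$ provides a subgradient $\omega$ of $\frac\lambda p\|\cdot\|^p$ at $z-A\bar x$ with $A^*\omega\in\partial\mathcal R(\bar x)$. Adding the two corresponding inequalities gives

$$\frac\lambda p\|Ax-z'\|^p+\mathcal R(x)\ge W_\lambda(0,z)+\langle\omega,z'-z\rangle+\varepsilon\|x-\bar x\|^q.$$

Hence the function

$$(\xi,z')\mapsto W_\lambda(0,z)+\langle\omega,z'-z\rangle+\langle\xi,\bar x\rangle-k(\xi)$$

is a minorant of $W_\lambda$, and it belongs to $\mathcal C_\lambda$. Also $W_\lambda(\xi,z)\le W_\lambda(0,z)+\langle\xi,\bar x\rangle$. Therefore

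$$-k(\xi)\le V_\lambda(\xi,z)-W_\lambda(0,z)-\langle\xi,\bar x\rangle\le0,$$

and the derivative at $\xi=0$ is $\bar x$.

### Appendix A.2. Nonlinear problems in Hilbert spaces

Let $X,Y$ be Hilbert spaces, with $p=q=2$ and $c_X=c_Y=1$. For a finitely supported probability measure $\nu$ on $\mathcal D$ with mean $\bar x_\nu$, put

$$J_z(\nu):=\frac1{4\alpha}\Big\|\int F\,d\nu-z\Big\|^2+\frac1{4\alpha}\int\|F-z\|^2d\nu+\int\mathcal R\,d\nu-\varepsilon\int\|x-\bar x_\nu\|^2d\nu(x).$$

This functional is convex in $\nu$, because the variance is concave. On point masses it equals the Tikhonov functional divided by $\alpha$. We claim that

$$\frac\varepsilon2\|\bar x_\nu-\hat x_\alpha(z)\|^2\le J_z(\nu)-\inf J_z. \tag{A.1}$$

So the means of every minimizing sequence converge to $\hat x_\alpha(z)$.

To prove this, let $Q(\xi,z)=\|\xi\|^2/(4\varepsilon)+\frac\lambda2\|z\|^2$. The class $\mathcal C_\lambda$ consists of those $g$ for which $g+Q$ is midpoint convex. For minorants of $W_\lambda$, which are locally bounded above, this is equivalent to convexity. Thus $V_\lambda+Q$ is the largest convex minorant of $W_\lambda+Q$.

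With $u=(\xi,z)$, completing squares gives $(W_\lambda+Q)(u)=\inf_{x\in\mathcal D}\{P(u-u_x)+b_x\}$, where

$$P(\xi,z)=\frac{\|\xi\|^2}{4\varepsilon}+\lambda\|z\|^2,\qquad u_x=\big(-2\varepsilon x,\tfrac12F(x)\big),\qquad b_x=\mathcal R(x)-\varepsilon\|x\|^2+\frac\lambda4\|F(x)\|^2.$$

The largest convex minorant at $u$ is the infimum of $\sum_i\nu_i\big(P(u_i-u_{x_i})+b_{x_i}\big)$ over all $x_i\in\mathcal D$ and all convex combinations $u=\sum_i\nu_iu_i$. For fixed $\nu_i$ and $x_i$, Jensen's inequality shows that it is optimal to make all differences $u_i-u_{x_i}$ equal. The resulting value is $P(u-\int u_x\,d\nu)+\int b_x\,d\nu$. Subtracting $Q$ yields

$$V_\lambda(\xi,z)=\inf_\nu\{J_z(\nu)+\langle\xi,\bar x_\nu\rangle\}.$$

In particular $v_\lambda(z)=\inf J_z$. By (2.4),

$$\langle\xi,\hat x_\alpha(z)-\bar x_\nu\rangle-2k(\xi)\le J_z(\nu)-\inf J_z\qquad\text{for all }\xi,$$

and (2.1) gives (A.1).
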